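# THE SPECTRAL THRESHOLD FOR SADDLE AVOIDANCE BY NORMALIZED GRADIENT DESCENT WITH DIMINISHING STEPSIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded trajectories of normalized gradient descent (NGD) with harmonic stepsizes are known to converge to critical points for a large class of definable losses. We ask whether random initialization excludes saddles as limits. At a nondegenerate saddle, let $-\mu$ be the least Hessian eigenvalue and let $\Delta$ be the difference between the largest and smallest positive eigenvalues. If $\Delta<\mu$, the saddle attracts only a null set. This holds for all vanishing nonsummable stepsizes with $\alpha_{k+1}/\alpha_k\to1$, and for all $C^2$ objectives whose update maps pull null sets back to null sets, including all real-analytic objectives. The condition is exact. For every Hessian with $\Delta\ge\mu$, every $c>0$ and every $0<p\le1$, we construct a $C^\infty$ objective with the same null-set property and stepsizes $\alpha_k\sim c(k+1)^{-p}$ for which the saddle attracts an open set. If $\Delta>\mu$ and the top eigenvalue is multiple, the stepsizes can be exactly $c(k+1)^{-p}$. With suitably chosen stepsizes $\alpha_k\sim c(k+1)^{-p}$, a nondegenerate saddle also attracts a set of positive measure for an explicit quartic in three variables and for a regularized linear network with four weights.

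## 1 INTRODUCTION

NGD takes only its direction from the objective. The distance travelled is set by a schedule:

$$x_{k+1}=\Phi_{\alpha_k}(x_k),\qquad \Phi_\alpha(x)=x-\alpha\frac{\nabla f(x)}{\|\nabla f(x)\|},\tag{1}$$

with $\Phi_\alpha(x)=x$ at critical points. A standard argument for normalization is that the method does not slow down near saddles (Levy, 2016; Murray et al., 2019).

Anonymous (2027, Theorem 2.3) prove that every bounded trajectory with $\alpha_k=c/(k+1)$ converges to a critical point when $f$ is locally Lipschitz and definable in a polynomially bounded o-minimal structure. They apply this to regularized networks and ask which critical points NGD selects. The first improvement one would expect is that, from almost every initial point, the limit is not a strict saddle.

Neighboring results support this expectation. Gradient descent avoids strict saddles with small constant steps (Lee et al., 2016) and with suitable vanishing steps (Panageas et al., 2019; Muşat & Boumal, 2026). The continuous normalized flow also avoids them (Murray et al., 2019, Theorem 9), and Murray et al. leave the discrete analogue open. These arguments rest on stable manifold theorems. They do not apply to (1), because $\Phi_\alpha$ is discontinuous at the saddle and a converging trajectory comes within a few step lengths of the discontinuity.

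Other work studies effects of discretization. Arora et al. (2022) analyze period-two oscillations of NGD near minimizers, and Josz (2026) gives Lyapunov conditions for attraction to flat minima. Li (2026) and Li & Hu (2026) construct nonminimizing points that attract the unnormalized subgradient method. Their objectives are nonsmooth at the attracting point. We consider smooth objectives with invertible Hessians.

**Our contributions.** We determine exactly which Hessians guarantee avoidance of a nondegenerate saddle under slowly varying diminishing stepsizes. The most negative eigenvalue must exceed, in magnitude, the *spread* of the positive eigenvalues (Theorems 2.1 and 2.2). This condition always holds in the plane and can fail in every higher dimension. When the opposite strict inequality holds and the top eigenvalue is multiple, failure occurs with the exact power-law schedule, including the harmonic one. Finally, definability does not restore avoidance for asymptotically power-law schedules: failure occurs for two explicit polynomial losses (Theorem 2.3).

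Table 1 collects these results. Sections 3 and 4 explain the mechanisms, and the appendices contain the proofs.

## 2 SETUP AND MAIN RESULTS

**Notation.** Norms are Euclidean, and null sets are Lebesgue null. We write $\alpha_k\sim\beta_k$ if $\alpha_k/\beta_k\to1$. A *saddle matrix* is an invertible symmetric matrix $H$ with a negative eigenvalue. Its least eigenvalue is $-\mu$, its smallest and largest positive eigenvalues are $a$ and $b$, and

$$\Delta=b-a.$$

We put $\Delta=0$ if there is no positive eigenvalue. A *nondegenerate saddle* is a critical point whose Hessian is a saddle matrix. Its *basin*, for a given schedule, is the set of $x_0$ from which (1) converges to it. A map is *nonsingular* if preimages of null sets are null. A schedule is *slowly varying* if

$$\alpha_k>0,\qquad \alpha_k\to0,\qquad \sum_k\alpha_k=\infty,\qquad \alpha_{k+1}/\alpha_k\to1 .$$

Every positive schedule $\alpha_k\sim c(k+1)^{-p}$ with $c>0$ and $0<p\le1$ is slowly varying. All schedules below are deterministic and do not depend on the initial point.

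**Theorem 2.1** (Avoidance below the threshold). *Let $f\in C^2(\mathbb R^n)$ have a nondegenerate saddle with $\Delta<\mu$, and let $(\alpha_k)$ be slowly varying. Suppose that every $\Phi_{\alpha_k}$ is nonsingular, which is automatic if $f$ is real-analytic. Then the basin of the saddle is null.*

**Theorem 2.2** (Trapping at and above the threshold). *Let $H$ be an $n\times n$ saddle matrix with $\Delta\ge\mu$, and let $c>0$ and $0<p\le1$. There are $f\in C^\infty(\mathbb R^n)$ and positive stepsizes $\alpha_k\sim c(k+1)^{-p}$ such that:*

1. *$f(x)-\frac12\langle x,Hx\rangle$ vanishes to infinite order at $0$;*
2. *$\Phi_\alpha$ is nonsingular for every $\alpha>0$;*
3. *for every $K\ge0$, the basin of $0$ for the schedule $(\alpha_{K+k})_{k\ge0}$ has nonempty interior.*

*If $\Delta>\mu$ and $b$ has multiplicity at least two, one can take $\alpha_k=c(k+1)^{-p}$ for all $k$.*

Items 2 and 3 show that the trapping is not caused by a few large steps that collapse an open set. It persists when all steps are arbitrarily small.

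For the polynomial examples, define

$$P(x,y,w)=\tfrac12(x+yw)^2+\tfrac16y^2+\tfrac14\big(w^2-\tfrac19\big)^2,\tag{2}$$

$$\mathcal L(u,v)=\tfrac12\sum_{i=1}^2\|vu^\top z_i-y_i\|^2+\tfrac1{16}\big(\|u\|^2+\|v\|^2\big),\qquad u,v\in\mathbb R^2,\tag{3}$$

where $z_1=(\frac12,0)$, $y_1=(\frac32,0)$, $z_2=(0,1)$ and $y_2=(0,\frac98)$.

**Theorem 2.3** (Polynomial counterexamples). *The origin is a nondegenerate saddle of $P$, and $u=v=(0,1)$ is a nondegenerate saddle of $\mathcal L$. For each of these objectives, all $c,\bar\alpha>0$ and all $0<p\le1$, there are stepsizes $0<\alpha_k\le\bar\alpha$ with $\alpha_k\sim c(k+1)^{-p}$ for which the basin of the saddle has positive measure.*

Table 1: Basins of nondegenerate saddles. The first row is a guarantee. The other rows are constructions, available for every $c>0$ and $0<p\le1$.

| Hessian | Objective | Stepsizes | Basin |
|---|---|---|---|
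| Any with $\Delta<\mu$ | Analytic, or $C^2$ with nonsingular updates | Any slowly varying | Null |
| Any with $\Delta\ge\mu$ | Some $C^\infty$ | Some $\alpha_k\sim c(k+1)^{-p}$ | Contains an open set |
| Any with $\Delta>\mu$, $b$ multiple | Some $C^\infty$ | Exactly $c(k+1)^{-p}$ | Contains an open set |
| Those of (2) and (3) | Quartic polynomial | Some $\alpha_k\sim c(k+1)^{-p}$ | Positive measure |

## 3 THE ORIGIN OF THE THRESHOLD

At a noncritical point, with $u=\nabla f/\|\nabla f\|$,

$$D\Phi_\alpha=I-\frac{\alpha}{\|\nabla f\|}(I-uu^\top)\nabla^2f.\tag{4}$$

Along a trajectory converging to a nondegenerate saddle, the ratio $t_k=\|\nabla f(x_k)\|/\alpha_k$ is bounded (Lemma A.2). The effective learning rate $1/t_k$ therefore stays away from zero, and directions of positive curvature can be expanding.

Suppose that $f$ is quadratic, the step is constant, and the iterates bounce along an eigenvector with eigenvalue $\lambda>0$. Consecutive ratios then satisfy $t+t'=\lambda$. Over two steps, a transverse perturbation with eigenvalue $\lambda'$ is multiplied by

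$$\Big(1-\frac{\lambda'}t\Big)\Big(1-\frac{\lambda'}{t'}\Big)=1+\frac{\lambda'(\lambda'-\lambda)}{tt'}.$$

Take $\lambda=a$ and compare $\lambda'=b$ with $\lambda'=-\mu$:

$$b(b-a)-\mu(\mu+a)=(b+\mu)(\Delta-\mu).$$

Below the threshold, the direction of most negative curvature expands fastest. A monotone energy shows that converging trajectories spend most of their time near such bounces. Two of them therefore cannot differ in the direction of most negative curvature at a late time. Appendix A turns this into a proof of Theorem 2.1.

## 4 TRAPPING TRAJECTORIES

Above the threshold, a direction of positive curvature can outgrow every direction of negative curvature. At the threshold, slight variations of the steps give it the same advantage. A very weak coupling then turns any perturbation into a direction of positive curvature, where (4) can annihilate it.

Repeating this makes the derivative of a long composition of NGD maps exactly zero. Each such stage essentially squares the distance to a reference trajectory, which outweighs all expansion within the stage. To keep the exact power-law schedule, we use Thue–Morse signs, for which the steps cancel to arbitrarily high order. Appendix B gives both constructions.

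For a fixed polynomial, only the steps are available as controls. Appendix C uses them to annihilate the derivative transverse to an invariant line and to fold the remaining segment onto itself. The folds lose a summable amount of probability.

Several ingredients have precedents. The energy is analogous to the one behind the period-two theorem of Goles & Olivos (1980). Altering derivatives along a fixed orbit follows Franks (1971), and exchanging directions in the absence of domination is the idea used by Bochi & Viana (2005). Bettin et al. (2020) found Thue–Morse signs in greedy signed harmonic sums, which are one-dimensional NGD trajectories. The nonsmooth example of Li (2026) also uses a return map with zero derivative.

## 5 LEARNING IMPLICATIONS AND DISCUSSION

**Corollary 5.1.** *Let $f$ be real-analytic on $\mathbb R^n$ with only nondegenerate critical points. Suppose that every saddle satisfies $\Delta<\mu$, as is automatic for $n\le2$. For every slowly varying schedule and almost every $x_0$, the NGD trajectory is unbounded or converges to a local minimizer.*

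*Proof.* For a $C^1$ function whose critical values have empty interior, and for vanishing nonsummable steps, all accumulation points of a bounded trajectory are critical (Anonymous, 2027, Theorem 2.1 and Remark 2.2). Here the critical points are isolated, hence countable. The accumulation set is connected because the steps vanish, so it is a single point. Apply Theorem 2.1 to each saddle. □

The quartic (2) shows that the spectral condition cannot be dropped when $n=3$. It is coercive, and its only critical points are the saddle and the two nondegenerate global minimizers $(0,0,\pm\frac13)$. The loss (3) is that of a bias-free linear network with weight decay, of the form treated by Anonymous (2027, Corollary 6.2). In both cases, uniformly small and asymptotically harmonic steps can lead to a strict saddle with positive probability under Gaussian initialization.

## 6 CONCLUSION AND LIMITATIONS

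For smooth objectives with nonsingular updates and slowly varying stepsizes, a Hessian guarantees avoidance of a nondegenerate saddle if and only if $\Delta<\mu$.

The counterexamples are worst-case constructions. The attracted sets we exhibit are small, and we make no claim about generic objectives or schedules. The objectives in Theorem 2.2 are not claimed to be definable, and the schedules in Theorem 2.3 need not be monotone. We do not settle whether a nondegenerate saddle of a polynomial can have a basin of positive measure when $\alpha_k$ equals $c/(k+1)$ exactly.

## A AVOIDANCE BELOW THE THRESHOLD

Place the saddle at $0$. Put $M=\|H\|$, $\kappa=\|H^{-1}\|^{-1}$ and $T=5M$. Let $E_+$ and $E_-$ be the positive and negative spectral subspaces of $H$, and let $U=\ker(H+\mu I)$. The corresponding orthogonal projections are $\Pi_+$, $\Pi_-$ and $\Pi_U$.

### A.1 Nonsingularity and converging trajectories

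**Lemma A.1.** *Fix $\alpha>0$ and $f\in C^2(\mathbb R^n)$. With $g=\nabla f$, put*

$$N_f=(\|g\|^2I-gg^\top)\nabla^2f,\qquad J_f=\det(\|g\|^6I-\alpha^2N_f^2).$$

*If $\{J_f=0\}$ is null, then $\Phi_\alpha$ is nonsingular. If $f$ has a nondegenerate critical point, then $J_f\not\equiv0$. In particular, $\Phi_\alpha$ is nonsingular for every real-analytic $f$ with such a point.*

*Proof.* Where $J_f\ne0$, we have $g\ne0$, and $D\Phi_\alpha=I-\alpha N_f/\|g\|^3$ is invertible. Covering this set by countably many open sets on which $\Phi_\alpha$ is a diffeomorphism proves the first claim.

Now approach the critical point along a unit eigenvector $e$ of its Hessian $H$. The matrix $N_f/\|g\|^2$ is singular and tends to $(I-ee^\top)H$, which has $n-1$ nonzero eigenvalues. Thus one eigenvalue of $\alpha N_f/\|g\|^3$ is zero and the others tend to infinity in modulus. Hence eventually $J_f\neq0$. Finally, a nonzero analytic function has a null zero set. □

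Along a trajectory, write $g_k=\nabla f(x_k)$, $u_k=g_k/\|g_k\|$ and $t_k=\|g_k\|/\alpha_k$.

**Lemma A.2.** *Suppose that the schedule is slowly varying and that $x_k\to0$ with $x_k\ne0$ for all $k$. Then $t_k\le T$ for large $k$, and*

$$\Pi_-u_k\to0,\qquad t_{k+1}u_{k+1}-(t_kI-H)u_k\to0.$$

*Proof.* Put $\sigma_k=\alpha_{k+1}/\alpha_k$ and $t_k^\pm=t_k\|\Pi_\pm u_k\|$. Continuity of the Hessian gives

$$\sigma_kt_{k+1}u_{k+1}=(t_kI-H)u_k+o(1).\tag{5}$$

Consequently $\sigma_kt^+_{k+1}\le t_k^++M+o(1)$, and

$$\sigma_kt^-_{k+1}\ge t_k^-+\kappa\|\Pi_-u_k\|-o(1),\tag{6}$$

$$\sigma_kt^+_{k+1}\le t_k^+-\kappa\|\Pi_+u_k\|+o(1)\quad\text{if }t_k\ge M.\tag{7}$$

Suppose that $t_k^-\ge\max\{t_k^+,M\}$ at a sufficiently late index. Then $\|\Pi_-u_k\|\ge2^{-1/2}$, so

$$\sigma_kt^-_{k+1}\ge t_k^-+\kappa/2\ge\sigma_kt^+_{k+1}.$$

Since $\sigma_k\to1$, the supposed inequality persists, and $\|\Pi_-g_k\|$ increases from then on. This contradicts $g_k\to0$. Hence eventually $t_k^-<\max\{t_k^+,M\}$.

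At a late index with $t_k^+\ge M$, (7) now gives $\sigma_kt_{k+1}^+\le t_k^+-\kappa/2$. Thus $\|\Pi_+g_k\|$ drops by at least $\kappa\alpha_k/2$. By nonsummability, $t_k^+<M$ at arbitrarily late indices. The two upper bounds on $t_{k+1}^+$ then preserve $t_k^+\le3M$. It follows that eventually $t_k\le3\sqrt2M\le T$.

Now (6) yields $\limsup t_k^-\ge(1+\kappa/T)\limsup t_k^-$, so $t_k^-\to0$. Using (6) again gives $\Pi_-u_k\to0$. The last assertion follows from (5). □

### A.2 The limiting dynamics

Let $\mathcal S$ be the set of sequences $(t_k,u_k)_{k\ge0}$, with $t_k\in[0,T]$ and unit vectors $u_k\in E_+$, that satisfy

$$t_{k+1}u_{k+1}=(t_kI-H)u_k.\tag{8}$$

This set is shift invariant and compact in the product topology. Define

$$A_k=\frac{t_kI-(I-u_ku_k^\top)H}{t_k+\mu},\qquad\text{so that}\quad\|A_k\|\le C_0:=M/\mu.\tag{9}$$

**Lemma A.3.** *If $\Delta<\mu$, there is $N$ such that $\|A_{N-1}\cdots A_0-\Pi_U\|\le1/8$ throughout $\mathcal S$.*

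*Proof.* Each $A_k$ is the identity on $U$. On any other negative eigenspace, with eigenvalue $-\mu'$, it is a positive scalar at most $(T+\mu')/(T+\mu)<1$. It also preserves $E_+$. It therefore suffices to show that the products restricted to $E_+$ tend to zero uniformly. All norms below refer to these restrictions.

Put $\mathcal E_k=t_k^2\langle u_k,H^{-1}u_k\rangle-t_k$. By (8), the quadratic term changes in one step by $-\langle t_ku_k+t_{k+1}u_{k+1},u_k\rangle$. Hence

$$\ell_k:=\mathcal E_k-\mathcal E_{k+1}=t_{k+1}\big(1+\langle u_k,u_{k+1}\rangle\big)\ge0 .$$

Since $\mathcal E_k$ is bounded, $\sum_k\ell_k\le C$ uniformly on $\mathcal S$.

First suppose that all $\ell_k$ vanish. If $t_{k+1}>0$, then $u_{k+1}=-u_k$ and $Hu_k=\lambda u_k$, where $\lambda=t_k+t_{k+1}$. In an orthonormal eigenbasis containing $u_k$, the matrix $A_{k+1}A_k$ is diagonal. Its entries have the form

$$\frac{t_kt_{k+1}+\lambda'(\lambda'-\lambda)}{t_kt_{k+1}+\mu(\mu+\lambda)},\qquad\lambda'\in[a,b],$$

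with $\lambda'=\lambda$ for the entry on $u_k$. Since $|\lambda'(\lambda'-\lambda)|\le\Delta(\Delta+\lambda)$,

$$\|A_{k+1}A_k\|\le1-\frac{\mu^2-\Delta^2}{(T+\mu)^2}<1 .$$

If $t_k=0$, then $t_{k+1}=\|Hu_k\|>0$, and the eigenvector relation gives $t_{k+2}=0$. Thus any product of consecutive matrices splits into contracting pairs and at most two single factors. There is therefore $m$ such that $\|A_{m-1}\cdots A_0\|\le1/4$ whenever all $\ell_k$ vanish.

By compactness, there are $m'$ and $\delta>0$ such that $\ell_0+\dots+\ell_{m'-1}<\delta$ implies $\|A_{m-1}\cdots A_0\|\le1/2$. Along any sequence in $\mathcal S$, the shifted hypothesis fails at no more than $Cm'/\delta$ indices. Hence $\|A_{jm-1}\cdots A_0\|\le(2C_0^m)^{Cm'/\delta}2^{-j}$ for all $j$. □

### A.3 Proof of Theorem 2.1

Fix a small $\varepsilon>0$. Let $S_K$ be the Borel set of points whose trajectory, started at time $K$, satisfies for all $k\ge K$

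$$0<\|x_k\|\le\varepsilon,\quad t_k\le T,\quad\|\Pi_-u_k\|\le\varepsilon,\quad\|t_{k+1}u_{k+1}-(t_kI-H)u_k\|\le\varepsilon .$$

By Lemma A.2, a trajectory converging to $0$ has $x_K\in S_K\cup\{0\}$ for some $K$. By nonsingularity, it suffices to show that each $S_K$ is null. If $E_+=\{0\}$, it is empty.

Below, $o(1)$ refers to $\varepsilon\to0$, uniformly over these trajectories and over $k\ge K$. Define $A_k$ by (9). Then $\Pi_UA_k=\Pi_U+o(1)$. Termwise limits of the data $(t_{k+i},u_{k+i})_{i\geq0}$ as $\varepsilon\to0$ belong to $\mathcal S$. Lemma A.3 and compactness therefore give

$$\|A_{k+N-1}\cdots A_k-\Pi_U\|\le\tfrac18+o(1).\tag{10}$$

Take two trajectories $(x_k)$ and $(\tilde x_k)$ from $S_K$. Put $v_k=\tilde x_k-x_k$ and $R=2(2C_0)^N$, and suppose that $\|v_k\|\le R\|\Pi_Uv_k\|$. Since $\tilde g_k-g_k=Hv_k+o(\|v_k\|)$,

$$\big(\mu/R-o(1)\big)\|v_k\|\le\|\Pi_U(\tilde g_k-g_k)\|\le\varepsilon\big(2\|g_k\|+2M\|v_k\|\big).$$

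Thus $\|v_k\|=o(\|g_k\|)$. We may therefore linearize $g\mapsto g/\|g\|$ at $g_k$, which gives

$$v_{k+1}=(1+\mu/t_k)\big(A_kv_k+o(\|v_k\|)\big).\tag{11}$$

For small $\varepsilon$, this step increases $\|v\|/\|\Pi_Uv\|$ by a factor at most $2C_0$. It increases $\|\Pi_Uv\|$ by a factor at least $1+\mu/(2T)$.

If $0<\|v_k\|\le2\|\Pi_Uv_k\|$, then (11) applies for $N$ steps. By (10), $v_{k+N}$ is a positive multiple of $\Pi_Uv_k+r$, where $\|r\|\le\|\Pi_Uv_k\|/3$. Hence $\|v_{k+N}\|\le2\|\Pi_Uv_{k+N}\|$. By induction, $\|\Pi_Uv_k\|$ grows exponentially, which contradicts $\|v_k\|\le2\varepsilon$.

Therefore $S_K$ meets each translate of $U$ in at most one point, and it is null by Fubini's theorem. Lemma A.1 covers the analytic case. □

## B SMOOTH COUNTEREXAMPLES

A quantity attached to time $k$ is *negligible* if it is $O(k^{-N})$ for every $N$.

### B.1 From a designed orbit to an open basin

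**Lemma B.1.** *Let $f$ be $C^3$ near a nondegenerate critical point $0$. There is $r_*>0$ with the following property. Let $x_0,\dots,x_L$ be an NGD trajectory with steps at most $1$ and $0<d\le\|x_i\|\le r_*$ for $i<L$. Put $S=d^{-5L}$. On $\overline B(x_0,1/S)$, the $L$-step map $\Psi$ is $C^2$ and satisfies $\|D\Psi\|,\|D^2\Psi\|\le S$. The $i$-th iterate of any point of this ball is within $d/2$ of $x_i$.*

*Proof.* Near $0$, $\|\nabla f(x)\|$ is comparable to $\|x\|$. For small $r_*<1/2$, each update therefore satisfies $\|D\Phi\|\le1+C/d\le d^{-2}$ and $\|D^2\Phi\|\le C/d^2\le d^{-3}$ on $\overline B(x_i,d/2)$. By induction, the $i$-th iterate is within $d^{5L-2i}\le d/2$ of $x_i$. The chain rule gives $\|D\Psi\|\le d^{-2L}$ and $\|D^2\Psi\|\le Ld^{-4L}\le S$. □

A *design* consists of points $x_k\to0$ with $x_{k+1}\ne x_k$, numbers $\eta_k>0$, and symmetric matrices $H_k$, indexed from some initial time onward. It determines

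$$\alpha_k=\|x_k-x_{k+1}\|,\quad u_k=\frac{x_k-x_{k+1}}{\alpha_k},\quad g_k=\frac{x_k-x_{k+1}}{\eta_k},\quad D_k=I-\eta_k(I-u_ku_k^\top)H_k .$$

**Lemma B.2.** *Suppose that a design satisfies the following conditions.*

- *(D1) Outside a set of marked indices, $g_k=Hx_k$ and $H_k=H$. At marked indices, $g_k-Hx_k$ and $H_k-H$ are negligible.*
- *(D2) If $k$ is marked and $l\ne k$, then $\|x_k-x_l\|\ge k^{-10}$.*
- *(D3) For large $l$, $\|x_l\|\ge\exp(-l^{1/4})$. All large indices split into consecutive stages $[k,k')$ with $k'-k=O(k^{2/3})$ and $D_{k'-1}\cdots D_k=0$.*

*Then some $f\in C^\infty(\mathbb R^n)$ satisfies items 1 and 2 of Theorem 2.2, and for every index $K$ of the design, the basin of $0$ for $(\alpha_{K+k})_{k\geq0}$ contains a neighborhood of $x_K$.*

*Proof.* Let $\chi(y)=\exp(-\|y\|^4/(1-\|y\|^2))$ on the open unit ball, and $\chi=0$ elsewhere. With $Q(x)=\frac12\langle x,Hx\rangle$, put

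$$f(x)=Q(x)+\sum_{k\text{ marked}}\chi\big(3k^{10}(x-x_k)\big)\Big\langle g_k-Hx_k+\tfrac12(H_k-H)(x-x_k),\ x-x_k\Big\rangle .$$

By (D2), the summands are supported in disjoint closed balls, each of which excludes $0$ and all other design points. Each summand has negligible $C^m$ norm for every $m$. Hence $f$ is smooth and $f-Q$ is flat at $0$. Moreover, $\nabla f(x_k)=g_k$ and $\nabla^2f(x_k)=H_k$. Thus the design is an NGD trajectory, and $D\Phi_{\alpha_k}(x_k)=D_k$.

Outside the balls, $J_f$ equals the polynomial $J_Q$, which is nonzero by Lemma A.1. Inside each ball, $J_f$ is analytic. It cannot vanish identically there, because it has the same Taylor series as $J_Q$ at boundary points. Lemma A.1 gives nonsingularity.

On a late stage $[k,k')$, Lemma B.1 applies with $S=\exp(O(k^{11/12}))\le\exp(k/2)$. Since $D\Psi(x_k)=0$,

$$\|y-x_k\|\le\exp(-k)\quad\Longrightarrow\quad\|\Psi(y)-x_{k'}\|\le\exp(-3k/2)\le\exp(-k').$$

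By induction, this ball lies in the basin, with intermediate iterates controlled by Lemma B.1. Continuity of the updates at the design points pulls it back to a neighborhood of any earlier $x_K$. □

We use two further observations.

*Adjustments.* For $v\ne0$ and any $y$, a multiple of a reflection is a symmetric matrix $E$ with $Ev=y$ and $\|E\|=\|y\|/\|v\|$. So, at a marked index with $\eta_k$ bounded below, we may add to $D_kv$ any vector orthogonal to $u_k$ that is negligible relative to $\|v\|$. We call this an *adjustment*. Unless an adjustment is specified, $H_k=H$.

*Rounds.* It suffices to construct, for any $v\neq0$, a *round* of $O(k^{2/3})$ steps whose derivative product annihilates $v$, with estimates uniform in $v$. Apply each round to a nonzero vector in the range of the product accumulated so far, if there is one. The rank drops each time, so $n$ rounds form a stage. Within a round, $v$ denotes the current image of the tracked vector.

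Fix a unit eigenvector $e$ with eigenvalue $a$. Let $E_b$ be the eigenspace of $b$, with orthogonal projection $\Pi_b$.

### B.2 Paths

A *$\delta$-path* is a finite sequence $r_i\in[\delta,1]$ with $|r_i+r_{i+1}-1|\le\delta$. We write $y_i=r_{i+1}/r_i$. A *$\delta$-word* is a path with an even number of steps that begins and ends at $\delta$.

To *follow* a path at scale $h$ along a unit vector $d$ is to visit the points $\pm(-1)^ihr_id$. The steps then have length $(1+O(\delta))h$. If $Hd=\lambda_dd$, an unmarked step fixes $d$ and multiplies an orthogonal eigenvector with eigenvalue $\lambda'$ by

$$1-\lambda'(1+y_i)/\lambda_d.\tag{12}$$

For $\lambda\in(0,1)$ and small $\delta$, there are paths from $\delta$ to $\lambda$ and from $\lambda$ to $\delta$ with an even number of steps and with $\lambda(1+y_i)\ne1$ throughout. To obtain them, move the even entries monotonically by at most $\delta/2$ at a time, and choose $r_{2i+1}\in[1-r_{2i},1-r_{2i}+\delta/2]$ outside the at most two forbidden values. We call these paths the *ascent* and *descent* for $\lambda$.

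When $\delta=\delta(k)$ *decreases slowly*, it is piecewise constant and tends to zero so slowly that all constants depending only on $\delta$ are at most $\log k$, and all smallness requirements depending on $\delta$ are met. These constants include $1/\delta$ and the reciprocals of the gaps in strict inequalities.

### B.3 Every Hessian with $\Delta\ge\mu$

**Lemma B.3.** *For small $\delta$, there is a $\delta$-word along $e$ whose multiplier on $E_b$ strictly exceeds all its other multipliers in modulus.*

*Proof.* By (12), each step favors $b$ over the transverse eigenvalues in $[a,b)$. Among the negative eigenvalues and the direction $e$, the largest multiplier belongs to $-\mu$. Since $\Delta\ge\mu$, the one-step ratio of the moduli for $b$ and $-\mu$ is

$$\frac{\Delta+by}{a+\mu+\mu y}\ge F(y):=\frac{\mu+(a+\mu)y}{a+\mu+\mu y}.$$

We have $F(1/y)=1/F(y)$, so reversing a word inverts $\prod_iF(y_i)$. It thus suffices to find a word for which this product differs from $1$.

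The sequences $(\delta,\rho,r,\rho',\delta)$ are words for an open set of $(\rho,r,\rho')$. Put $\psi(s)=\log F(\exp s)$. The mixed derivative of $\log\prod_iF(y_i)$ in $\log\rho$ and $\log r$ is $\psi''(\log(\rho/r))$. Since $\psi$ is analytic, bounded and nonconstant, $\psi''$ vanishes on no interval. □

*Proof of the first assertion of Theorem 2.2.* Start at a large time and put $\lambda=a/b$. For a round beginning at time $k$, let $h=c(k+1)^{-p}$ and $\sigma=\exp(-k^{1/4})$, and let $\delta=\delta(k)$ decrease slowly. The round starts at $\sigma e$.

*Step 1: turn $v$ toward $E_b$.* Move to $-he$. The derivative of this step is invertible. Mark the new point and adjust by $\pm\sigma\|v\|$ times a unit vector of $E_b$. For one sign, the next image satisfies $\|\Pi_bv\|\ge\sigma\|v\|/C$. Follow $(1,\delta)$, then $\lfloor k^{2/3}\rfloor$ copies of the word in Lemma B.3, then $(\delta,1)$. At the final point,

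$$\|v-\Pi_bv\|\le\exp(-k^{1/2})\|v\|.$$

*Step 2: change axis.* Put $d=\Pi_bv/\|\Pi_bv\|$. Mark the current point and move to $\sigma d$ with $\eta=1/a$. The gradient error is $-a\sigma d$. Then move to $-hd$.

Both derivatives preserve the plane $\operatorname{span}(d,e)$ and its orthogonal complement, and both have norm $O(1/\sigma)$. The first multiplies $\langle v,d\rangle$ by $1-b/a+o(1)$, and the second preserves it. Hence the part of $v$ outside the plane is still relatively negligible. Mark the point $-hd$. Adjust so that the next image lies in the plane and satisfies $|\langle v,e\rangle|\ge\sigma|\langle v,d\rangle|$.

*Step 3: turn $v$ toward $e$.* Along $d$, follow $(1,\delta)$, then $\lfloor k^{2/3}\rfloor$ copies of $(\delta,1-\delta,\delta)$, then the ascent for $\lambda$. Each copy multiplies $\langle v,e\rangle$ by $(1-\lambda/\delta)(1-\lambda/(1-\delta))$, whose modulus exceeds $2$. The ascent has nonzero multipliers on $e$, and $\langle v,d\rangle$ does not change. We arrive at $rd$, with $r=\lambda h$, and $v$ is at negligible angle from $\mathbb Re$.

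*Step 4: annihilate $v$.* Choose a unit vector $u\perp v$ in the plane with $u-d$ negligible. Mark the current point and move to $rd-(r/\lambda)u$ with $\eta=1/a$. The gradient error is $br(u-d)$. The image of $v$ is $(I-uu^\top)(v-Hv/a)$, which is orthogonal to $u$ and relatively negligible. An adjustment makes it zero.

The new point differs negligibly from $-r(1/\lambda-1)d$. Mark it and move to $\lambda hd$, using the value of $\eta$ that belongs to this nearby axis point. Follow the descent and then $(\delta,1)$. Mark the last point and move, with $\eta=1/b$, to the starting point of the next round.

This design satisfies (D1) and (D3), and all its steps have length $(1+O(\delta))h$. It remains to arrange (D2).

Up to negligible errors, the radii do not depend on $v$. We perturb them in chronological order by $O(k^{-3})$, leaving those equal to $\sigma$ unchanged. At time $l$, we require the new radius to be at distance at least $2l^{-10}$ from all earlier radii, and at least $2i^{-10}$ from the radius at each earlier marked time $i$. Marked radii are comparable to $i^{-p}$, so only $i\ge c'l$ matter in the second requirement. The excluded set therefore has measure $O(l^{-9})$, and a choice exists.

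In Step 4, choose $r$ so that both $r$ and $r(1/\lambda-1)$ meet the requirements relative to the points preceding them. These two points are themselves about $h$ apart. Points of norm $\sigma$ are unmarked and far from all earlier marked points. The perturbations change each ratio $y_i$ in a path by $O_\delta(k^{-2})$, so the strict inequalities above persist.

Lemma B.2 applies. Shifting the initial time to zero preserves $\alpha_k\sim c(k+1)^{-p}$. □

### B.4 Exact power-law stepsizes

Let $\alpha_k=c(k+1)^{-p}$. We first construct the signed radii of the orbit.

**Lemma B.4.** *There are multiples of four $k_0<k_1<\cdots$, with $k_0$ arbitrarily large and $k_j^{2/3}\le k_{j+1}-k_j\le2k_j^{2/3}$, and real numbers $\xi_k$ for $k\ge k_0$, such that:*

1. *$\xi_{k+1}=\xi_k-\alpha_k\operatorname{sgn}\xi_k$ whenever $k$ and $k+1$ lie in the same block $[k_j,k_{j+1})$;*
2. *$\varepsilon_j:=\xi_{k_j}$ is positive and negligible, and $\xi_{k_{j+1}-1}^2+\varepsilon_{j+1}^2=\alpha_{k_{j+1}-1}^2$;*
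3. *$|\xi_k|\ge\exp(-k^{1/4})$ for all $k$, $|\xi_k|=O(\alpha_k/k)$ for even $k$, and $|\xi_k|\sim\alpha_k$ for odd $k$;*
4. *$\big||\xi_k|-|\xi_l|\big|\ge k^{-10}$ whenever $k=k_j\pm1$, $j\ge1$ and $l\ne k$.*

*Proof.* Put $m_j=\lfloor\log\log k_j\rfloor$, with $k_0$ so large that $m_0\ge20$. For now, let $L_j=k_{j+1}-k_j$ be any multiple of $2^{m_j}$ in the stated range. Within block $j$, write $m=m_j$ and $L=L_j$. Let $\tau_i$ be $-1$ raised to the sum of the last $m$ binary digits of $i$.

*Step 1: signed sums.* For $q\le m$, the sum $\sum_{i<2^q}\tau_i\alpha_{k+i}$ is an iterated difference. With $\alpha(t)=c(t+1)^{-p}$, it equals

$$\int_0^1\int_0^2\cdots\int_0^{2^{q-1}}(-1)^q\alpha^{(q)}(k+t_1+\dots+t_q)\,dt_q\cdots dt_1=(1+o(1))\Theta_q,$$

where

$$\Theta_q=c\,2^{q(q-1)/2}\,p(p+1)\cdots(p+q-1)\,k_j^{-p-q}.$$

This is uniform over $q\le m$ and over $k$ in the block, because $mL/k_j\to0$. Also $\Theta_{q+1}\le k_j^{-3/4}\Theta_q$ for $q<m$. Thus $R_j:=\Theta_m$ is nonincreasing in $j$, and

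$$k_j^{-m-2}\le R_j\le k_j^{-3m/4}.$$

Put $s_i=\sum_{l=i}^{L-1}\tau_l\alpha_{k_j+l}$. Split $[i,L)$ into aligned dyadic intervals of strictly increasing lengths below $2^m$, followed by intervals of length $2^m$. If the largest power of two dividing $i$ is $2^q$ with $q<m$, the first interval dominates, since $Lk_j^{-3/4}\to0$. Hence

$$s_i=(1+o(1))\tau_i\Theta_q .$$

If $2^m$ divides $i$, then $\tau_i=1$ and $R_j/2\le s_i\le2LR_j$.

*Step 2: matching blocks.* Write $\beta_j=\alpha_{k_{j+1}-1}$ and $I_j=[0,k_jR_j]$. Given $\varepsilon_{j+1}\in I_{j+1}$, define

$$\gamma_j=\beta_j-\sqrt{\beta_j^2-\varepsilon_{j+1}^2},\qquad \xi_{k_j+i}=s_i-\tau_{L-1}\gamma_j,\qquad\varepsilon_j=\xi_{k_j}.$$

Here $0\le\gamma_j\le\varepsilon_{j+1}^2/\beta_j=o(R_j)$. Therefore $\varepsilon_j\in I_j$, $\operatorname{sgn}\xi_{k_j+i}=\tau_i$, and $|\xi_{k_j+i}|\ge R_j/4$. Each $\xi_{k_j+i}$ is $1$-Lipschitz in $\varepsilon_{j+1}$. Compactness of $\prod_jI_j$ gives a solution of this backward recursion for all $j$. Items 1–3 follow.

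*Step 3: separation.* If $4$ divides $k$, then $\xi_k=O(\alpha_k/k^2)$. Up to an error of this order, $|\xi_k|$ therefore equals $\alpha_{k-1}$ for $k\equiv1\pmod4$ and $\alpha_k$ for $k\equiv3\pmod4$. Consecutive stepsizes differ by order $\alpha_k/k$, so item 4 holds for odd $l$. For even $l$, item 3 gives $|\xi_l|\le\alpha_k/2$ unless $l=O(\sqrt k)$.

We handle these remaining indices when choosing $k_{j+1}$. They lie in blocks before block $j$. By the Lipschitz bound, their $O(\sqrt{k_j})$ radii are determined by $k_0,\dots,k_j$ up to an error $k_jR_j\le k_j^{-14}$. With the same accuracy, the radii at times $k_{j+1}-1$ and $k_{j+1}+1$ are $\alpha_{k_{j+1}-1}$ and $\alpha_{k_{j+1}}$.

Each earlier radius, computed with $\varepsilon_j=0$, lies within $k_j^{-3}$ of at most one $\alpha_l$ with $l\le2k_j$. It therefore excludes at most one choice of $k_{j+1}$. There are at least $k_j^{2/3}/\log k_j-1$ choices, so an admissible one remains. Choose all the $k_j$ in this way, and then solve the recursion of Step 2. □

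*Proof of the last assertion of Theorem 2.2.* In block $j$, put $x_k=\xi_kd_j$. Here $d_j=e$ for odd $j$, and $d_j$ is a unit vector of $E_b$ for even $j$. The vector $d_0$ is arbitrary, and the others are chosen below. Let $\lambda_j$ be the eigenvalue of $d_j$. For $k<k_0$, put $x_k=(\varepsilon_0+\alpha_k+\dots+\alpha_{k_0-1})d_0$. Consecutive directions are orthogonal, so every step has length exactly $\alpha_k$.

Mark the indices $k_j\pm1$ for $j\ge1$. At the last index of block $j$, take $\eta_k=1/\lambda_j$. The gradient error there is $-\lambda_j\varepsilon_{j+1}d_{j+1}$, which is negligible. Elsewhere take $g_k=Hx_k$. Then $\eta_k\to\infty$ along even indices and $\lambda_j\eta_k\to1$ along odd indices. By Lemma B.4, it only remains to make blocks $j$ and $j+1$ a round for each odd $j$.

The first derivative in block $j$ is invertible. At time $k_j+1$, adjust as in Step 1 of Section B.3 to obtain $\|\Pi_bv\|\ge\exp(-k_j^{1/4})\|v\|/C$. Over each following pair of unmarked steps, the ratio of the multiplier of a transverse eigenvalue $\lambda'$ to that of $b$ tends to

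$$\frac{\lambda'(\lambda'-a)}{b(b-a)}.$$

For the direction $e$, the ratio tends to $0$. Since $\Delta>\mu$, these limits lie in $[0,1)$ for $\lambda'\ne b$. The one leftover even step has bounded ratios. So, at the last index of block $j$, $v-\Pi_bv$ is relatively negligible.

For any choice of $d=d_{j+1}$, the last step of block $j$ sends $v$ to $(1-b/a)\Pi_bv$ plus a relatively negligible vector. This image depends continuously on $d$. Its inner product with $d$ has opposite signs at $d=\pm\Pi_bv/\|\Pi_bv\|$. The unit sphere of $E_b$ is connected because $\dim E_b\ge2$. We can therefore choose $d$ so that the image is orthogonal to $d$.

The first step of block $j+1$ acts on $d^\perp$ as $I-\eta H$ with $\eta\to\infty$. It preserves both $v\perp d$ and the relative negligibility of $v-\Pi_bv$. At time $k_{j+1}+1$, an adjustment removes the component outside $E_b$. The vector then stays in $E_b\cap d^\perp$ until the last step of the block. There $\eta=1/b$ and $u\in\operatorname{span}(d,e)$, so $D_kv=v-Hv/b=0$. Lemma B.2 completes the proof. □

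## C POLYNOMIAL COUNTEREXAMPLES

**Proposition C.1.** *Let $f(x,z)$ be smooth on $\mathbb R\times\mathbb R^m$, where $m\in\{2,3\}$. Suppose that $\nabla f(x,0)=(\varphi(x),0)$ with $\varphi(x)=x+O(x^2)$. Suppose that $B(x)=\nabla^2_{zz}f(x,0)$ is block diagonal, with the block*

$$\begin{pmatrix}\lambda+O(x)&\beta x+O(x^2)\\ \beta x+O(x^2)&-\mu+O(x)\end{pmatrix}$$

*and, if $m=3$, a scalar block $\nu+O(x)$. Assume*

$$\beta\ne0,\qquad\lambda,\nu\in(0,1),\qquad\lambda\ne\tfrac12,\qquad\mu>0,\qquad\lambda(1-\lambda)>\mu(1+\mu).$$

*Then, for all $c,\bar\alpha>0$ and $0<p\le1$, there are stepsizes $0<\alpha_k\le\bar\alpha$ with $\alpha_k\sim c(k+1)^{-p}$ for which the basin of $0$ has positive measure.*

For small $x\ne0$, we have $\Phi_\alpha(x,0)=(x-\alpha\operatorname{sgn}x,0)$. The derivative is block diagonal, with transverse part $I-\alpha B(x)/|\varphi(x)|$. The steps $h(r_i+r_{i+1})$ of a $\delta$-word return each of the points $(\pm h\delta,0)$ to itself.

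### C.1 Annihilating the transverse derivative

**Lemma C.2.** *For every small $\delta$ and all sufficiently small $h$, there is a $\delta$-word of length at most $C_\delta\log(1/h)$ whose transverse derivative at scale $h$ vanishes at both points $(\pm h\delta,0)$.*

*Proof.* Words can be concatenated, so it suffices to treat one sign and one diagonal block at a time. Replacing $x$ by $-x$ reduces us to the positive sign. Constants in this proof may depend on $\delta$.

For the scalar block, ascend to $\nu$, follow $(\nu,\rho,\nu)$, and descend. The first step of the middle path has multiplier $1-\nu-\rho+O(h)$. This vanishes for some $\rho$ with $|\rho-(1-\nu)|\le\delta$.

For the $2\times2$ block, let $X$ and $Y$ be the matrices of the ascent and descent for $\lambda$. Each is within $O(h)$ of an invertible diagonal matrix. Let $Z(\rho)$ be the matrix of $(\lambda,\rho,\lambda)$, where $|\rho-(1-\lambda)|\le\delta$. It is within $O(h)$ of a diagonal matrix whose second entry exceeds $1$ and whose first entry is

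$$\zeta(\rho)=(1-\lambda-\rho)\Big(1-\frac{\lambda(\lambda+\rho)}\rho\Big).$$

Since $\lambda\ne\frac12$ and $\delta$ is small, $\zeta$ has opposite signs at the two endpoints. Hence $\det Z(\rho_0)=0$ for some $\rho_0$. Write $Z_0=Z(\rho_0)=v\tilde v^\top$ with $v,\tilde v\neq0$.

Next, let $R$ be the matrix of $(\delta,r,\delta)$, where $r\in\{1-\delta,1\}$. Put $s=\delta+r$, $\eta_1=s/\delta$, $\eta_2=s/r$, and $q=\eta_1\eta_2=\eta_1+\eta_2$. The two steps have off-diagonal entries $-\beta hs+O(h^2)$ and $\beta hs+O(h^2)$. Multiplying gives

$$R=\begin{pmatrix}1-\lambda(1-\lambda)q+O(h)&\beta hs(\lambda\eta_2+\mu\eta_1)+O(h^2)\\-\beta hs(\lambda\eta_1+\mu\eta_2)+O(h^2)&1+\mu(1+\mu)q+O(h)\end{pmatrix}.$$

As $q\ge1/\delta$, the first diagonal entry is the larger in modulus when $\delta$ is small. Thus $R$ and $R^\top$ have dominant eigenvectors $(1,O(h))$, with a ratio of eigenvalue moduli bounded away from $1$. With $\Gamma=\lambda(1-\lambda)+\mu(1+\mu)$, their other eigenvectors are, respectively,

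$$\Big(\frac{\beta h(\lambda\delta+\mu r)}\Gamma+O(h^2),\,1\Big),\qquad\Big(-\frac{\beta h(\lambda r+\mu\delta)}\Gamma+O(h^2),\,1\Big).$$

Changing $r$ moves each of these lines by an angle at least $c_\delta h$. So, for one of the two choices of $r$, a given unit vector has a dominant component of size at least $c'_\delta h$. For a suitable $N=O(\log(1/h))$, the matrix $R^N$ then sends it to a nonzero multiple of $(1,O(h))$. The same holds for $R^\top$.

We can therefore choose two such matrices $R$ and $\tilde R$ so that

$$w=XR^NYv,\qquad\tilde w=Y^\top(\tilde R^\top)^NX^\top\tilde v$$

are nonzero multiples of $(1,O(h))$. Then $\tilde w^\top Z(\rho)w$ is a fixed nonzero multiple of $\zeta(\rho)+O(h)$, so it vanishes for some $\rho$. For this $\rho$,

$$(YZ_0X)\,\tilde R^N\,(YZ(\rho)X)\,R^N\,(YZ_0X)=\big(\tilde w^\top Z(\rho)w\big)\,Yv\tilde v^\top X=0 .$$

The left side is the matrix of a $\delta$-word of the required length. □

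### C.2 Proof of Proposition C.1

Put $h_k=c(k+1)^{-p}$ and $\varepsilon_k=\exp(-\sqrt k)$, and let $\delta_k$ decrease slowly. Define

$$\mathcal B_k=\big\{(x,z):\ \big||x|-h_k\delta_k\big|\le\varepsilon_k,\ \|z\|\le\varepsilon_k^2\big\}.$$

Start at a large time $K$ with the uniform distribution on $\mathcal B_K$. We build the schedule in stages and discard some trajectories at each stage. Suppose that all retained trajectories lie in $\mathcal B_k$ at time $k$. Drop the subscript $k$ from $h$, $\delta$ and $\varepsilon$.

*Step 1: transverse contraction.* The word of Lemma C.2 has length $L=O(\log^2k)$. Let $\Psi$ be its map. Lemma B.1 applies at both points $(\pm h\delta,0)$, with $S=\exp(O(\log^3k))$. Within distance $1/S$ of these points, $\Psi$ fixes the axis pointwise. At the points themselves, its transverse derivative vanishes. Hence, if $\big||x|-h\delta\big|\le2\varepsilon$ and $\|z\|\le\varepsilon$, the image $(x',z')=\Psi(x,z)$ satisfies

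$$|x'-x|\le S\|z\|,\qquad\|z'\|\le3S\varepsilon\|z\|\le\varepsilon^{1/2}\|z\|.$$

Apply the word $82$ times. The total change in $x$ is at most $82S\varepsilon^2\le\varepsilon/12$. With $\omega=|x|-h\delta$, every retained trajectory now has

$$|\omega|\le13\varepsilon/12,\qquad\|z\|\le\varepsilon^{43}.$$

*Step 2: folding.* The interval $[-\varepsilon/12,\varepsilon/12]$ contains at least $1/(12\varepsilon)$ points spaced $2\varepsilon^2$ apart. For one such point $\gamma$, the retained trajectories with $|\omega-\gamma|<\varepsilon^2$ have probability at most $12\varepsilon$. Discard them. The choice of $\gamma$ depends only on the law of the iterate, so the schedule remains deterministic.

Put $k'=k+82L+4$, and take the four steps

$$h,\qquad h(1-\delta)-\gamma,\qquad h,\qquad h+h_{k'}\delta_{k'}-\tfrac7{12}\varepsilon .$$

The trajectory of the axis point $(x,0)$ has successive radii

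$$h(1-\delta)-\omega,\qquad|\omega-\gamma|,\qquad h-|\omega-\gamma|,\qquad h_{k'}\delta_{k'}+|\omega-\gamma|-\tfrac7{12}\varepsilon .$$

Since $|\omega-\gamma|\le7\varepsilon/6$, the last radius is within $7\varepsilon/12$ of $h_{k'}\delta_{k'}$. Apply Lemma B.1 to these four steps with $d=\varepsilon^2$, so that its constant is $\varepsilon^{-40}$. The true iterate ends within $\varepsilon^3$ of the axis iterate. Because $\varepsilon_{k'}/\varepsilon_k\to1$, it lies in $\mathcal B_{k'}$.

*Step 3: conclusion.* The total discarded probability is at most $12\sum_{k\ge K}\exp(-\sqrt k)$, which is less than $1/2$ for large $K$. During a stage, retained iterates have norm at most $2h$, so they converge to $0$. All steps in the stage equal $(1+O(\delta))h$, and $k'/k\to1$. Take $K$ large enough that all steps are at most $\bar\alpha$, and shift the initial time to zero. □

### C.3 Proof of Theorem 2.3

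For $P$, take $z=(y,w)$. Then $\varphi(x)=x$ and

$$B(x)=\begin{pmatrix}1/3&x\\x&-1/9\end{pmatrix}.$$

Since $\lambda(1-\lambda)=18/81>10/81=\mu(1+\mu)$, Proposition C.1 applies.

Up to an additive constant,

$$\mathcal L=\big(\tfrac18u_1^2+\tfrac12u_2^2\big)\|v\|^2-\tfrac34u_1v_1-\tfrac98u_2v_2+\tfrac1{16}\big(\|u\|^2+\|v\|^2\big).$$

On the line $u=v=(0,s)$, we have $\nabla_u\mathcal L=\nabla_v\mathcal L=(0,s^3-s)$. Thus the gradient is tangent to the line and vanishes at $s=1$. The Hessian has eigenvalue $3s^2-1$ along the line and eigenvalue $\frac54-s^2$ in the direction $(u_2,v_2)=(1,-1)$. Its remaining block, in the variables $(u_1,v_1)$, is

$$G(s)=\begin{pmatrix}s^2/4+1/8&-3/4\\-3/4&s^2+1/8\end{pmatrix}.$$

NGD is unchanged when the objective is halved, and it commutes with isometries. Apply Proposition C.1 to $\mathcal L/2$, using $x=\sqrt2(s-1)$ and an orthonormal eigenbasis of $G(1)$. The parameters are

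$$\lambda=\frac{6+3\sqrt5}{16},\qquad\mu=\frac{3\sqrt5-6}{16},\qquad\nu=\frac18,$$

and $\lambda(1-\lambda)>0.16>0.05>\mu(1+\mu)$. Finally, $G'(1)=\operatorname{diag}(\frac12,2)$ does not commute with $G(1)$. It is therefore not diagonal in the chosen basis, so $\beta\ne0$. All hypotheses of the proposition hold. □
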